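# Residual floors and residual bursts in the parallel splitting augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract** He's parallel splitting augmented Lagrangian method (PSALM) corrects the answers of two followers by an adaptive 'optimal' step, multiplied by a factor $\gamma\in[1,2)$. Its convergence theory assumes that a solution exists. We study the basic form of the method without this assumption. Let $\delta$ be the infimum of the residual norm. We prove that the step-weighted mean square residual is asymptotically at most $(1+\sqrt2)\gamma\delta^2/(2-\gamma)$, and that this constant is attained. Individual residuals obey no such bound: for every $\gamma$ they can periodically exceed any prescribed multiple of $\delta$. The same construction shows that, on solvable problems, the worst-case residual of the $N$-th iterate exceeds $N^{-1/2}$ by a power of $N$. Moreover, no rate $N^{-\vartheta}$ with $\vartheta>1/4$ holds for all $\gamma\in[1,2)$. The construction uses nonlinear Lipschitz monotone operators in growing dimension, and it extends to three operators.

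**Keywords** Augmented Lagrangian method · Parallel splitting · Adaptive step size · Infeasibility detection · Last-iterate lower bound

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be nonempty closed convex sets and let $f,g$ be continuous operators. The structured variational inequality considered here is to find $w=(x,y,\lambda)\in\mathcal X\times\mathcal Y\times\mathbb R^m$ such that

$$(x'-x)^T[f(x)-A^T\lambda]\ge0,\quad (y'-y)^T[g(y)-B^T\lambda]\ge0,\quad Ax+By=b \tag{1.1}$$

for all $x'\in\mathcal X$, $y'\in\mathcal Y$.

In the method of He [6], a leader announces $w$. Two followers then compute, in parallel, $\tilde x\in\mathcal X$ and $\tilde y\in\mathcal Y$ with

$$\begin{aligned}(x'-\tilde x)^T\{f(\tilde x)-A^T[\lambda-H(A\tilde x+By-b)]\}&\ge0\quad\forall x'\in\mathcal X,\\ (y'-\tilde y)^T\{g(\tilde y)-B^T[\lambda-H(Ax+B\tilde y-b)]\}&\ge0\quad\forall y'\in\mathcal Y,\end{aligned}\tag{1.2}$$

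where $H$ is symmetric and positive definite. Set $\tilde\lambda=\lambda-H(A\tilde x+B\tilde y-b)$. We call $r(w)=w-\tilde w$ the *residual*.

**Assumption A** The operators $f$ and $g$ are monotone, and the sub-problems (1.2) are solvable for every $w$.

We do not assume that (1.1) is solvable. Write

$$M=\operatorname{diag}(A^THA,\,B^THB,\,H^{-1}),\qquad \langle w,w'\rangle=w^TMw',\qquad \|w\|^2=\langle w,w\rangle .$$

Vectors that differ by an element of $\ker M$ are identified. For $s=(s_x,s_y,s_\lambda)$ let

$$\varphi(s)=\|s\|^2+s_\lambda^T(As_x+Bs_y).$$

Throughout, PSALM means the basic update of [6, (1.9) and Remark 2.4]:

$$w^{k+1}=w^k-\alpha_kr^k,\qquad r^k=r(w^k),\qquad \alpha_k=\gamma\frac{\varphi(r^k)}{\|r^k\|^2},\qquad\gamma\in[1,2).\tag{1.3}$$

If $r^k=0$, a solution has been found, so we disregard this case.

He proved that $r^k\to0$ when (1.1) is solvable. We ask how far this statement can be strengthened. Put

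$$\delta=\inf_w\|r(w)\|,\qquad T_N=\sum_{k<N}\alpha_k .$$

We will show that, under Assumption A,

$$\limsup_{N\to\infty}\frac1{T_N}\sum_{k<N}\alpha_k\|r^k\|^2\le\frac{(1+\sqrt2)\gamma}{2-\gamma}\,\delta^2 .\tag{1.4}$$

On a linear example with two constraints, every $\|r^k\|^2$ equals the right-hand side.

The average in (1.4) cannot be removed, whatever constant is allowed. For every $\gamma\in[1,2)$ and $\Lambda>0$ we construct a problem with $\delta>0$ on which

$$\limsup_{k\to\infty}\|r^k\|\ge\Lambda\delta .\tag{1.5}$$

For every $N$ we also construct a problem with a solution $w^*\ne w^0$ on which

$$\|r^N\|\ge c\,N^{-\vartheta}\|w^0-w^*\| .\tag{1.6}$$

Here $c>0$ and $\vartheta<1/2$ depend only on $\gamma$, and $\vartheta$ can be taken arbitrarily close to $1/4$ when $\gamma$ is close enough to $2$. The dimension of these examples grows with $\Lambda$ or $N$, and their operators need not be gradients.

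## 2 The residual map and the relationship to existing results

This section records the inequality on which our upper bounds rest and compares our results with earlier work. We denote $q=1-\sqrt2/2$ and $\eta=2-\gamma$.

### 2.1 The residual map

The following lemma is the two-point form of [6, Lemmas 2.1 and 3.2], and its proof is essentially He's.

**Lemma 2.1** *For all $s$ we have $q\|s\|^2\le\varphi(s)\le2\|s\|^2$. For all $w,w'$,*

$$\langle w-w',\,r(w)-r(w')\rangle\ge\varphi\big(r(w)-r(w')\big).\tag{2.1}$$

*Proof* The Cauchy–Schwarz inequality gives $|s_\lambda^T(As_x+Bs_y)|\le\|s\|^2/\sqrt2$, which proves the first assertion.

Let $s=r(w)-r(w')$ and $z=\tilde w-\tilde w'$. By (1.2) and monotonicity,

$$(Az_x)^T(z_\lambda-HBs_y)\ge0,\qquad (Bz_y)^T(z_\lambda-HAs_x)\ge0 .$$

Adding these and using $Az_x+Bz_y=H^{-1}s_\lambda$, we get $\langle z,s\rangle\ge s_\lambda^T(As_x+Bs_y)$. Since $w-w'=z+s$, this is (2.1). □

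**Remark 2.1** It follows that $q\le\alpha_k\le4$, and that $r$ is single-valued, monotone and Lipschitz continuous. Hence $r$ is maximal monotone, $I+\alpha r$ is onto for $\alpha>0$, and the closure $\mathcal C$ of the range of $r$ is convex [5]. Let $v$ be the element of least norm in $\mathcal C$. Then $\|v\|=\delta$ and

$$\|s-v\|^2\le\|s\|^2-\delta^2\qquad\forall s\in\mathcal C .\tag{2.2}$$

If $v\ne0$, Problem (1.1) has no solution.

### 2.2 Relationship to existing results

Suppose that $\alpha_k$ is replaced by a constant $\alpha\in(0,2-\sqrt2)$. By (2.1), the map $I-\alpha r$ is then averaged, and the classical theory applies. The norms $\|r^k\|$ are nonincreasing and $r^k\to v$ [3, 11]. On solvable problems, $\|r^N\|=O(N^{-1/2})\|w^0-w^*\|$. Constant-step corrections for any number of blocks are studied in [7, 8].

This theory underlies infeasibility detection in splitting methods [2, 4, 10]. In particular, when $\delta$ is attained, the normalized iterates approach $v$ at the rate $O(1/N)$ [2, 10]. We show that the adaptive step loses all four properties: monotone residuals, convergence to $v$, and both worst-case rates.

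Rule (1.3) resembles Polyak's step for convex minimization, for which related effects are known. An underestimated optimal value leads to an error bound containing the factor $\gamma/(2-\gamma)$ [1], and it can cause cycles [9]. For nonsmooth functions, the last-iterate objective error is of order $N^{-1/4}$ [13]. Those results concern function values and do not apply to (1.3), which uses no target value.

In Sect. 4 we first prescribe a trajectory and then interpolate the operators. This idea comes from performance estimation [12].

## 3 Convergence of PSALM without solvability

### 3.1 A comparison sequence

There may be no solution from which to measure distances. We therefore compare PSALM with an implicit iteration that uses the same steps. For an arbitrary $\bar w^0$, define

$$\bar w^{k+1}=\bar w^k-\alpha_k\bar r^k,\qquad\bar r^k=r(\bar w^{k+1}),\qquad z^k=w^k-\bar w^k .$$

**Lemma 3.1** *We have $\delta\le\|\bar r^k\|\le\|r(\bar w^0)\|$ and*

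$$\|z^{k+1}\|^2\le\|z^k\|^2+\alpha_k\big[\gamma\varphi(r^k)-2\varphi(r^k-\bar r^k)-\alpha_k\delta^2\big].\tag{3.1}$$

*Consequently,*

$$\|z^N\|^2+\frac{\eta q}2\sum_{k<N}\alpha_k\|r^k\|^2\le\|z^0\|^2+\frac{16}\eta T_N\|r(\bar w^0)\|^2 .\tag{3.2}$$

*Proof* Monotonicity gives $\langle\bar r^k,r(\bar w^k)-\bar r^k\rangle\ge0$. Thus $\|r(\bar w^{k+1})\|\le\|r(\bar w^k)\|$, and the first assertion follows.

Let $s=r^k-\bar r^k$. Applying (2.1) to $w^k$ and $\bar w^{k+1}$ gives $\langle z^k+\alpha_k\bar r^k,s\rangle\ge\varphi(s)$. Since $z^{k+1}=z^k-\alpha_ks$, we obtain

$$\|z^{k+1}\|^2-\|z^k\|^2\le-2\alpha_k\varphi(s)+\alpha_k^2\big(\|r^k\|^2-\|\bar r^k\|^2\big).$$

Together with (1.3), this proves (3.1). Finally, Young's inequality gives

$$2\varphi(s)\ge(2-\eta/2)\varphi(r^k)-(8/\eta)\varphi(\bar r^k).$$

Substituting this in (3.1), using Lemma 2.1 and summing, we get (3.2). □

### 3.2 The normalized iterates and the residual floor

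**Theorem 3.1** *Under Assumption A, $(w^0-w^N)/T_N\to v$. If $r(\bar w)=v$ for some $\bar w$, then*

$$\Big\|\frac{w^0-w^N}{T_N}-v\Big\|\le\frac{2\|w^0-\bar w\|}{T_N}+\frac{4\delta}{\sqrt{\eta T_N}} .\tag{3.3}$$

*Proof* The vector $(w^0-w^N)/T_N$ is an average of residuals, so it lies in $\mathcal C$. Lemma 3.1 gives $\|z^N\|=O(\sqrt{T_N})$ and $\|\bar w^N-\bar w^0\|\le T_N\|r(\bar w^0)\|$. Hence

$$\limsup_N\|w^0-w^N\|/T_N\le\|r(\bar w^0)\| .$$

Since $\bar w^0$ is arbitrary, (2.2) proves the convergence.

If $\bar w^0=\bar w$, then $\bar r^k=v$ for all $k$. Thus $w^0-w^N-T_Nv=z^0-z^N$, and (3.3) follows from (3.2). □

**Theorem 3.2** *Under Assumption A, inequality (1.4) holds. For every $\gamma\in[1,2)$ and $\delta>0$, there are a problem and a starting point for which every $\|r^k\|^2$ equals the right-hand side of (1.4).*

*Proof* Let $\operatorname{av}$ denote the average over $k<N$ with weights $\alpha_k/T_N$, and put $X_N=\operatorname{av}\|r^k\|^2$. By (3.2), $X_N$ is bounded, and $X_N\to0$ if $\delta=0$. We may therefore assume, after scaling, that $\delta=1$.

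The vectors $Ax^k+By^k-b=Ar_x^k+Br_y^k+H^{-1}r^k_\lambda$ are bounded along a subsequence. Dividing by $T_k$ and using Theorem 3.1 gives $Av_x+Bv_y=0$. Hence $\varphi(v)=1$.

Let $\varepsilon\in(0,1)$ and choose $\bar w^0$ with $\|r(\bar w^0)\|^2\le1+\varepsilon^2$. Then $\|\bar r^k-v\|\le\varepsilon$ by (2.2). Because $\operatorname{av}r^k\to v$ and $X_N$ is bounded,

$$\operatorname{av}\varphi(r^k-\bar r^k)=\operatorname{av}\varphi(r^k)-1+o(1)+O(\varepsilon).$$

We sum (3.1), divide by $T_N$, and let first $N\to\infty$ and then $\varepsilon\to0$. This gives

$$\limsup_N\big[\eta\operatorname{av}\varphi(r^k)+\operatorname{av}\alpha_k\big]\le2 .\tag{3.4}$$

The quadratic form $Z(s)=\varphi(s)-q\|s\|^2$ is positive semi-definite, and $Z(v)=1-q$. By the inequalities of Jensen and Cauchy–Schwarz,

$$\operatorname{av}\varphi(r^k)\ge qX_N+Z(\operatorname{av}r^k),$$

$$\frac{\operatorname{av}\alpha_k}{\gamma}-q=\operatorname{av}\frac{Z(r^k)}{\|r^k\|^2}\ge\frac{\big(\operatorname{av}\sqrt{Z(r^k)}\big)^2}{X_N}\ge\frac{Z(\operatorname{av}r^k)}{X_N}.$$

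Substitute these in (3.4) and use $2=\eta+\gamma$. Every limit point $X$ of $X_N$ then satisfies

$$(X-1)\Big(\eta q-\frac{\gamma(1-q)}X\Big)\le0 .$$

Since $(1-q)/q=1+\sqrt2$ and $\gamma\ge\eta$, this proves (1.4).

For the example, take

$$A=B=H=I_2,\quad f=g=0,\quad\mathcal X=\mathcal Y=\mathbb R\times\{0\},\quad b=(0,-\delta).$$

Consider points with $x=y=(u,0)$ and $\lambda_1=-\sqrt2u$. The first coordinates of the three blocks of $r$ are $(u,u,-\sqrt2u)/q$, and the second coordinates are $(0,0,\delta)$. Hence

$$\|r\|^2=4u^2/q^2+\delta^2,\qquad\varphi(r)=q\|r\|^2+(1-q)\delta^2 .$$

Choose $u$ so that $\|r\|^2=\gamma(1-q)\delta^2/(\eta q)$. The step is then $\gamma q+\eta q=2q$. The next iterate has the same form with $u$ replaced by $-u$, so the residual norm never changes. □

**Remark 3.1** The test $\|r^k\|<\varepsilon$ is therefore passed in finitely many loops whenever $\varepsilon^2$ exceeds the right-hand side of (1.4), and this threshold is exact. In particular, the finite termination proved in [6] remains true for unsolvable problems with $\delta=0$.

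### 3.3 The last iterate on solvable problems

The next bound shows that a power of $N$ is the right form for the lower bound (1.6).

**Theorem 3.3** *If Assumption A holds and $w^*$ solves (1.1), then*

$$\|r^N\|^2\le\frac{2}{\eta q^2}\Big(\frac2{N+2}\Big)^{\eta^2q^2/128}\|w^0-w^*\|^2 .$$

*Proof* Let $C=128/(\eta q)^2$ and $S_n=\sum_{l=N-n+1}^N\|r^l\|^2$. Apply (3.2) from the index $k=N-n+1$, starting the comparison sequence at $w^k$. Since $q\le\alpha_l\le4$,

$$S_n\le Cn\|r^k\|^2=Cn(S_n-S_{n-1}).$$

Therefore

$$\|r^N\|^2=S_1\le S_{N+1}\prod_{n=2}^{N+1}\Big(1-\frac1{Cn}\Big)\le S_{N+1}\Big(\frac2{N+2}\Big)^{1/C}.$$

Finally, (3.2) with $\bar w^0=w^*$ gives $S_{N+1}\le2\|w^0-w^*\|^2/(\eta q^2)$. □

## 4 Lower bounds for PSALM

Rule (1.3) uses a single quotient $\varphi(r)/\|r\|^2$ for the whole residual. We combine a slow component, whose quotient is $1$, with a fast component, whose quotient is about $1/3$. Their proportion is chosen so that every step equals $3/4$. The fast component then satisfies the monotonicity inequalities with a surplus, which we use to accelerate the slow component.

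We call a problem *standard* if

$$A=B=H=I_m,\qquad\mathcal X=\mathcal Y=\mathbb R^{m-1}\times\{0\},\qquad b=(0,\dots,0,-\delta),$$

and $f,g$ are monotone and Lipschitz continuous with $f(0)=g(0)=0$. Its sub-problems are uniquely solvable. The last coordinate of $r_\lambda$ always equals $\delta$, and $r(0)=(0,0,-b)$. Thus the least residual norm is $\delta$, and $v=r(0)$. If $\delta=0$, then $w^*=0$ is a solution.

In this section $|\cdot|$ denotes a Euclidean or Hilbert space norm, and

$$\alpha=\frac34,\qquad\mu=1-\frac\alpha2=\frac58,\qquad\beta=\frac{4\gamma-3}{8(9-4\gamma)} .$$

Note that $\beta>0$, and that $\beta\to\mu$ as $\gamma\to2$.

### 4.1 Realizing a prescribed sequence

Let $\{c_k\}_{k\in\mathbb Z}$ be a sequence in a real Hilbert space and let $\delta\ge0$. Put

$$p_k=(c_{k+1}-c_k)/\alpha,\qquad E_k=|p_k|^2+\delta^2/2,$$

$$\Delta_{kl}=\frac{|c_{k+1}-c_{l+1}|^2-|c_k-c_l|^2}{2\alpha}+\mu|p_k-p_l|^2,\qquad\Delta_k=\frac{|c_{k+1}|^2-|c_k|^2}{2\alpha}+\mu|p_k|^2 .$$

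Let $\mathcal I$ be a finite interval of integers. If $\{c_k\}$ has period $P\ge5$, we also allow $\mathcal I=\mathbb Z/P\mathbb Z$, and then $|k-l|$ denotes cyclic distance.

**Lemma 4.1** *For $0<\beta'<\beta$ there are $\varepsilon_0,C>0$, depending only on $\gamma$ and $\beta'$, with the following property. Suppose that $E_k>0$ and $|\log(E_{k+1}/E_k)|\le\varepsilon_0$ for all $k\in\mathbb Z$. Suppose also that, for $k\in\mathcal I$ and $l\in\mathcal I\setminus\{k\}$,*

$$\Delta_k\le\beta'E_k,\qquad\Delta_{kl}\le\begin{cases}\beta'(E_k+E_l),&|k-l|\ge3,\\ \frac13\beta'(E_k+E_l),&|k-l|\le2.\end{cases}\tag{4.1}$$

*Then there are a standard problem with parameter $\delta$ and a run of PSALM such that, for $k\in\mathcal I$, the vector $c_k$ is a block of $x^k$ and*

$$\alpha_k=\alpha,\qquad2E_k\le\|r^k\|^2\le CE_k .$$

*At the starting index, $\|w^k\|^2\le2|c_k|^2+CE_k$. If $\mathcal I=\mathbb Z/P\mathbb Z$, then $\{r^k\}$ has period $P$.*

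*Proof* Each vector will have a slow block, a fast block and a last coordinate. We prescribe the iterates, the followers' answers, and the values of $f,g$ at those answers. Apart from the last coordinate, (1.2) requires

$$f(\tilde x)=\lambda-\tilde x-y,\qquad g(\tilde y)=\lambda-x-\tilde y .$$

*The trajectory.* In the slow block put

$$x^k=-y^k=c_k,\quad\lambda^k=0,\quad\tilde x^k=-\tilde y^k=c_k+p_k,\quad f(\tilde x^k)=-g(\tilde y^k)=-p_k .$$

For the fast block use the following pulse, extended by zero to all other $j$.

| $j$ | $u_j$ | $\ell_j$ | $a_j$ | $f_j$ |
|---|---|---|---|---|
| 0 | 0 | 0 | 8 | −8 |
| 1 | 6 | −12 | −10 | −8 |
| 2 | −6 | 3 | 2 | 7 |

For every $j\in\mathbb Z$ it satisfies

$$u_{j+1}=u_j-\alpha(u_j-a_j),\qquad\ell_{j+1}=\ell_j-2\alpha a_j,\qquad f_j=\ell_j-a_j-u_j .$$

Take orthonormal vectors $e_i$, indexed modulo $P$ in the periodic case, and amplitudes $s_i$ to be chosen below. In the fast block put

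$$\big(x^k,\lambda^k,\tilde x^k,f(\tilde x^k)\big)=\sum_{j=0}^2(u_j,\ell_j,a_j,f_j)\,s_{k-j}e_{k-j},$$

with the same values for the second follower.

The last coordinate of $\lambda^k$ starts at $0$ and decreases by $\alpha\delta$ in each loop. The last coordinates of the primal variables and of $f,g$ vanish. These data satisfy (1.2) and $w^{k+1}=w^k-\alpha r^k$.

*The step size.* The table gives

$$\begin{aligned}\|r^k\|^2&=2E_k+384s_k^2+912s_{k-1}^2+144s_{k-2}^2,\\ \varphi(r^k)&=2E_k+128s_k^2+272s_{k-1}^2+80s_{k-2}^2 .\end{aligned}$$

Hence (1.3) produces the step $\alpha$ exactly when

$$\sum_{j=0}^2\pi_js_{k-j}^2=2(\gamma-\alpha)E_k,\tag{4.2}$$

where the $\pi_j$ are the coefficients of

$$\pi(z)=(288-128\gamma)+(684-272\gamma)z+(108-80\gamma)z^2 .$$

We have $\pi(1)=1080-480\gamma>0$ and $\pi(-1)=64\gamma-288<0$. So the roots of $\pi$ are real and none lies on the unit circle. Near that circle, $1/\pi(z)=\sum_{n\in\mathbb Z}\pi_n^-z^n$ with real, exponentially decaying coefficients. For small $\varepsilon_0$, a solution of (4.2) is

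$$s_k^2=2(\gamma-\alpha)\sum_n\pi_n^-E_{k-n}=(1+o(1))\frac{2(\gamma-\alpha)}{\pi(1)}E_k=(1+o(1))\frac\beta{30}E_k .\tag{4.3}$$

Here $o(1)$ tends to zero with $\varepsilon_0$, uniformly in $k$, because $|\log(E_{k-n}/E_k)|\le\varepsilon_0|n|$. This solution is positive, and it is periodic when $E_k$ is. The stated norm bounds follow.

*Monotonicity.* Consider the product

$$(\tilde x^k-\tilde x^l)^T\big(f(\tilde x^k)-f(\tilde x^l)\big),\qquad k\ne l .$$

The slow block contributes $-\Delta_{kl}$. For the fast block, the table gives $\sum_ja_jf_j=30$ and

$$\sum_j(a_{j+n}-a_j)(f_{j+n}-f_j)=\begin{cases}130,&n=1,\\20,&n=2.\end{cases}$$

If $|k-l|\ge3$, no pulse is active at both times. By (4.3), the fast block then contributes $(\beta+o(1))(E_k+E_l)$. For $|k-l|=1$ and $2$, this expression is multiplied by $13/6$ and $1/3$, respectively. Similarly,

$$(\tilde x^k)^Tf(\tilde x^k)=-\Delta_k+(\beta+o(1))E_k .$$

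By (4.1), all these products are strictly positive when $\varepsilon_0$ is small.

*Interpolation.* Restrict each of the two blocks to the finite-dimensional span of its data, and add the value $f(0)=0$. There are finitely many products and all are positive. Hence $I-tf$ is nonexpansive on the data points for some $t>0$. By Kirszbraun's theorem [5], it has a nonexpansive extension $R$ to the whole space. Then $f=(I-R)/t$ is monotone, is Lipschitz continuous and takes the prescribed values.

The second follower has the same products, so $g$ is obtained in the same way. Since the sub-problems are uniquely solvable, PSALM follows the prescribed trajectory. □

As a first application, we show that the rate in (3.3) is sharp.

**Theorem 4.1** *For every $\gamma\in[1,2)$ there are $c,C>0$ such that, for every $N\ge1$, some standard problem with $\delta=1$ and some $w^0$ with $\|w^0\|\le C$ give*

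$$\big\|(w^0-w^N)/T_N-v\big\|\ge c/\sqrt N .$$

*Proof* Let $c_0=0$, and let the $p_k$ be mutually orthogonal with $|p_k|^2=\beta/12$. Then $E_k$ is constant and at least $1/2$. On $\mathcal I=\{0,\dots,N\}$ we have $\Delta_k=\beta/12$ and $\Delta_{kl}=(2-\alpha)\beta/12$. Thus Lemma 4.1 applies with $\beta'=\beta/2$. The slow block of $v$ vanishes, whereas $|c_N|/T_N=\sqrt{\beta/(12N)}$. □

### 4.2 An accelerating spiral

We now obtain $c_k$ from a spiral whose angular speed grows faster than its radius shrinks.

Fix $n>0$ and $L\ge2$. Let $\zeta\in L^2(\mathbb R)$ be the function $e^{-nt}\mathbf 1_{[0,1]}(t)$, normalized to norm one. Its autocorrelation is

$$S(\theta)=\frac{\sinh(n(1-|\theta|))}{\sinh n}\quad(|\theta|\le1),\qquad S(\theta)=0\quad(|\theta|\ge1).$$

Let $\chi$ be the continuous function supported on $[0,L+1]$ with $\chi'=(\zeta-\zeta(\cdot-L))/\sqrt2$. Define

$$\xi(\psi)=\chi(\cdot-\psi)\in L^2(\mathbb R),\qquad K(\theta)=\tfrac12|\xi(\theta)-\xi(0)|^2 .$$

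The curve $\xi$ has unit speed and a uniformly continuous derivative. The function $K$ is even, $K(0)=K'(0)=0$, and

$$K''(\theta)=\xi'(\theta)\cdot\xi'(0)=S(\theta)-\tfrac12S(\theta-L)\qquad(\theta\ge0).\tag{4.4}$$

Hence $\theta K'(\theta)\ge0$, and $K(\theta)=|\chi|^2$ for $|\theta|\ge L+1$. For real $\sigma,\nu$ put

$$\Gamma_{\sigma,\nu}(\theta)=-\sigma K(\theta)+\tfrac12\nu\,\theta K'(\theta)+\mu\big(1-K''(\theta)\big).$$

This function is even and continuous. It vanishes at $0$ and is constant for $|\theta|\ge L+1$.

**Lemma 4.2**

*(a) For every $\beta>0$ there are $n,L$ and $0<\sigma_0<\nu_0$ with $\max\Gamma_{\sigma_0,\nu_0}<\beta$.*

*(b) For every $\kappa\in(1,2)$ there are $n,L$ and $\sigma_0>0$ with $\max\Gamma_{\sigma_0,\kappa\sigma_0}<\mu$.*

*Proof* For $1\le\kappa<2$ let $G_\kappa=K-\frac\kappa2\theta K'$, so that

$$\Gamma_{\sigma,\kappa\sigma}=\mu-(\sigma G_\kappa+\mu K'').$$

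On $[1,\infty)$ we have $K''\le0$, and therefore

$$G_\kappa'\ge(1-\kappa/2)K'\ge0 .\tag{4.5}$$

(a) Take $n=1$ and $L=2$. Since $K'$ is strictly concave on $[0,1]$, we have $G_1>0$ on $(0,1]$. By (4.5), $G_1$ is bounded away from zero outside any neighbourhood of $0$. Near $0$ we have $\mu(1-K'')\le\beta/2$. Hence $\Gamma_{\sigma_0,\sigma_0}\le\beta/2$ everywhere if $\sigma_0$ is large. Now take $\nu_0$ slightly larger than $\sigma_0$.

(b) As $n\to\infty$,

$$\frac{K(1)}{K'(1)}=\frac{\int_0^1(1-\theta)S(\theta)\,d\theta}{\int_0^1S(\theta)\,d\theta}\to1 .$$

Fix $n$ such that $G_\kappa(1)>0$. We must make $\sigma_0G_\kappa+\mu K''$ positive on $[0,\infty)$.

On $[0,1]$ it does not depend on $L$. It is positive there for a small $\sigma_0>0$, because $K''>0$ on $[0,1)$ and $G_\kappa>0$ near $1$. On $[1,L-1]$ it is positive because $K''=0$. On $[L-1,\infty)$ we have $K''\ge-1/2$, while (4.5) gives $G_\kappa\ge(1-\kappa/2)K'(1)(L-2)$. A large $L$ completes the proof. □

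Let $\sigma(\tau),\nu(\tau)$ be bounded Lipschitz functions on $\mathbb R$ such that $\int_0^\tau\nu$ is bounded above. For $\varepsilon>0$ define

$$\varrho=\varepsilon^{-1}e^{-\int_0^\tau\sigma},\qquad\omega=\varepsilon\,e^{\int_0^\tau\nu},\qquad V=\varrho\,\omega .$$

These play the roles of radius, angular speed and speed. The function $V(\tau)$ does not depend on $\varepsilon$. Let $\tau(t),\psi(t)$ solve $\dot\tau=\omega^2$, $\dot\psi=\omega$ with $\tau(0)=\psi(0)=0$, and put

$$c(t)=\varrho\,\xi(\psi),\qquad c_k=c(k\alpha).\tag{4.6}$$

If $\sigma,\nu$ have a common period and mean zero, then $\varrho,\omega$ are periodic in $t$. The period is proportional to $\varepsilon^{-2}$, and the increase $\Psi$ of $\psi$ over one period is proportional to $\varepsilon^{-1}$. In this *periodic case* we use only those $\varepsilon$ for which the period equals $P\alpha$ with an integer $P\ge5$, and $\Psi>2(L+1)$. We also replace $L^2(\mathbb R)$ by $L^2(\mathbb R/\Psi\mathbb Z)$, so that $\{c_k\}$ has period $P$.

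**Lemma 4.3** *Suppose that, for some $\beta''\in(0,\beta)$ and all $\tau$,*

$$V(\tau)^2\max\Gamma_{\sigma(\tau),\nu(\tau)}\le\beta''\big(V(\tau)^2+\delta^2/2\big).\tag{4.7}$$

*Then $|p_k|=(1+o(1))V(\tau(k\alpha))$ as $\varepsilon\to0$, uniformly in $k$. For small $\varepsilon$, the sequence (4.6) satisfies the hypotheses of Lemma 4.1. This holds with $\mathcal I=\mathbb Z/P\mathbb Z$ in the periodic case, and with every finite interval $\mathcal I$ otherwise.*

*Proof* All estimates below are uniform in time. We have $\omega=O(\varepsilon)$ and

$$\dot c=V\big(\xi'(\psi)-\sigma\omega\,\xi(\psi)\big).\tag{4.8}$$

During one step, $\psi$ changes by $O(\varepsilon)$ and $\tau$ by $O(\varepsilon^2)$. This gives the estimate for $|p_k|$, and hence $E_{k+1}/E_k=1+o(1)$.

For times $s,t$ put $\theta=\psi(t)-\psi(s)$. In the periodic case, first shift $t$ by whole periods so that $|\theta|$ is least. Subscripts $s,t$ will denote evaluation at these times. Define

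$$\Delta(s,t)=(c(t)-c(s))\cdot(\dot c(t)-\dot c(s))+\mu|\dot c(t)-\dot c(s)|^2 .$$

We claim that

$$\Delta(s,t)=V_s^2\big(\Gamma_{\sigma_s,\nu_s}(\theta)+O(\varepsilon)\big)+V_t^2\big(\Gamma_{\sigma_t,\nu_t}(\theta)+O(\varepsilon)\big).\tag{4.9}$$

If $|\theta|\ge L+1$, the vectors at times $s$ and $t$ have disjoint supports. Then (4.9) follows from

$$c\cdot\dot c+\mu|\dot c|^2=V^2\big(-\sigma|\chi|^2+\mu+O(\varepsilon)\big)=V^2\big(\Gamma_{\sigma,\nu}(L+1)+O(\varepsilon)\big).\tag{4.10}$$

Let $|\theta|\le L+1$. Since $d\tau/d\psi=\omega$, the variable $\tau$ changes by $O(\varepsilon)$ between $s$ and $t$. Thus $\sigma,\nu$ change by $O(\varepsilon)$, and $\varrho,\omega,V$ change by factors $1+O(\varepsilon)$. From $d\omega/d\psi=\nu\omega^2$ we get

$$\omega_t-\omega_s=(\nu_s+O(\varepsilon))\,\omega_s^2\,\theta .$$

Apply $\frac12(\partial_s+\partial_t)$ to the identity

$$|c(t)-c(s)|^2=|\chi|^2(\varrho_t-\varrho_s)^2+2\varrho_s\varrho_tK(\theta).$$

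This shows that the first term of $\Delta(s,t)$ equals

$$\begin{aligned}&|\chi|^2(\varrho_t-\varrho_s)(\dot\varrho_t-\dot\varrho_s)+\varrho_s\varrho_t\big[-(\sigma_s\omega_s^2+\sigma_t\omega_t^2)K(\theta)+(\omega_t-\omega_s)K'(\theta)\big]\\&\qquad=V_s^2\big[-2\sigma_sK(\theta)+\nu_s\theta K'(\theta)+O(\varepsilon)\big].\end{aligned}$$

By (4.4) and (4.8), the second term equals $2\mu V_s^2[1-K''(\theta)+O(\varepsilon)]$. This proves (4.9).

Since $p_k$ is the mean of $\dot c$ over one step, Jensen's inequality gives

$$\Delta_{kl}\le\frac1\alpha\int_0^\alpha\Delta(k\alpha+t,\,l\alpha+t)\,dt .$$

By (4.7) and (4.9), we get $\Delta_{kl}\le(\beta''+o(1))(E_k+E_l)$. In the same way, (4.10) gives $\Delta_k\le(\beta''+o(1))E_k$. If $|k-l|\le2$, then $\theta=O(\varepsilon)$, and $\Gamma_{\sigma,\nu}(0)=0$ gives $\Delta_{kl}\le o(1)(E_k+E_l)$. Therefore (4.1) holds for any fixed $\beta'\in(\beta'',\beta)$ once $\varepsilon$ is small. □

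### 4.3 Residual bursts and slow last iterates

We can now prove (1.5) and (1.6).

**Theorem 4.2** *Let $\gamma\in[1,2)$. There is $C>0$ such that, for all $\delta,\Lambda>0$, some standard problem with least residual norm $\delta$ has a run of PSALM whose residuals are periodic and satisfy*

$$\|r^0\|\le C\delta,\qquad\max_k\|r^k\|\ge\Lambda\delta .$$

*Proof* Take $n,L,\sigma_0,\nu_0$ from Lemma 4.2(a), and fix $\beta''\in(\max\Gamma_{\sigma_0,\nu_0},\beta)$. Choose $\delta_0\ge1$ such that

$$\max\Gamma_{\sigma,\sigma}\le\beta''\delta_0^2/2\qquad\text{for all }|\sigma|\le\sigma_0 .$$

These choices depend only on $\gamma$.

Let $\sigma(\tau)$ be a periodic Lipschitz function with mean zero and $|\sigma|\le\sigma_0$ that equals $\sigma_0$ on an interval $[0,J]$. Let $U(\tau)\ge0$ be a smooth function with the same period, supported in the periodic translates of $[0,J]$, with $|U'|\le\nu_0-\sigma_0$. If $J$ is large, we can arrange that $\max e^U\ge\Lambda\delta_0$.

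Put $\nu=\sigma+U'$. Then $\nu$ has mean zero and $V=e^U$. On the translates of $[0,J]$ we have $\sigma=\sigma_0$ and $\nu\le\nu_0$, so $\Gamma_{\sigma,\nu}\le\Gamma_{\sigma_0,\nu_0}$. Elsewhere $V=1$ and $\nu=\sigma$. In both cases (4.7) holds with $\delta=\delta_0$.

For small $\varepsilon$, Lemmas 4.3 and 4.1 give a run with periodic residuals. It satisfies $\|r^0\|\le C\delta_0$ because $V(0)=1$, and

$$\max_k\|r^k\|\ge\sqrt2\max_k|p_k|\ge\Lambda\delta_0 .$$

For general $\delta$, put $t=\delta/\delta_0$ and replace $f,g,b,w^0$ by $tf(\cdot/t),\,tg(\cdot/t),\,tb,\,tw^0$. This multiplies all iterates by $t$. □

**Theorem 4.3** *For every $\gamma\in[1,2)$ there are $c>0$ and $\vartheta<1/2$ with the following property. For every $N\ge1$, some standard problem with solution $w^*=0$ and some $w^0\ne0$ give*

$$\|r^N\|\ge c\,N^{-\vartheta}\|w^0-w^*\| .$$

*Moreover, any given $\vartheta\in(1/4,1/2)$ can be used for all $\gamma$ sufficiently close to $2$.*

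*Proof* Take any $n,L$ and $0<\sigma_0<\nu_0$ with $\max\Gamma_{\sigma_0,\nu_0}<\beta$. They exist by Lemma 4.2(a). Put $\vartheta=\sigma_0/(2\nu_0)<1/2$.

Let $\sigma\equiv\sigma_0$. Let $\nu$ equal $\nu_0$ for $\tau\le0$, decrease linearly to $0$ on $[0,1]$, and vanish afterwards. Then (4.7) holds with $\delta=0$. Fix $\varepsilon$ so small that Lemma 4.3 applies and $2|p_0|^2\ge1$. This choice does not depend on $N$.

For $t\le0$ we have $\dot\omega=\nu_0\omega^3$. Hence

$$\omega^{-2}=\varepsilon^{-2}+2\nu_0|t|,\qquad\varrho=\varepsilon^{-1}\big(1+2\nu_0\varepsilon^2|t|\big)^{\vartheta},\qquad V\le1 .$$

Apply Lemma 4.1 with $\mathcal I=\{-N,\dots,0\}$. It gives a run with $\|w^{-N}\|=O(N^\vartheta)$ and $\|r^0\|\ge1$. Shifting the indices by $N$ proves the first assertion.

For the second, use Lemma 4.2(b) with $\kappa=1/(2\vartheta)$ and $\nu_0=\kappa\sigma_0$. Since $\beta\to\mu$ as $\gamma\to2$, we have $\max\Gamma_{\sigma_0,\nu_0}<\beta$ for all $\gamma$ close enough to $2$. □

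## 5 Extension to problems with three separable operators

For three blocks $x_i$ with constraint matrices $A_i$, the basic form of the method in [6, Sect. 4] is (1.3) with

$$\|s\|^2=\sum_{i=1}^3\Big\|\sum_{j\ne i}A_js_j\Big\|_H^2+\|s_\lambda\|_{H^{-1}}^2,\qquad\varphi(s)=\|s\|^2+2s_\lambda^T\sum_{i=1}^3A_is_i .$$

Standard problems are defined as before, with three followers.

**Theorem 5.1** *Theorems 4.1, 4.2 and 4.3 also hold for this method.*

*Proof* Only the data in Lemma 4.1 change. Take $\alpha=1/2$, $\mu=3/4$ and $E_k=|p_k|^2+\delta^2/3$.

Choose unit vectors $o_1,o_2,o_3\in\mathbb R^2$ with sum zero. In the slow block, follower $i$ has iterate $c_k\otimes o_i$, answer $(c_k+p_k)\otimes o_i$ and operator value $-p_k\otimes o_i$. For each follower, this block again contributes $-\Delta_{kl}$ to the monotonicity product.

In the fast block all three followers use the pulse

$$u=(0,2,-2),\quad\ell=(0,-6,3),\quad a=(4,-6,2),\quad(f_j)=(-4,-4,5).$$

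It satisfies $u_{j+1}=u_j-\alpha(u_j-a_j)$, $\ell_{j+1}=\ell_j-3\alpha a_j$ and $f_j=\ell_j-a_j-2u_j$, as required. We obtain

$$\begin{aligned}\|r^k\|^2&=3E_k+336s_k^2+1092s_{k-1}^2+228s_{k-2}^2,\\ \varphi(r^k)&=3E_k+48s_k^2+228s_{k-1}^2+84s_{k-2}^2 .\end{aligned}$$

The right-hand side of (4.2) becomes $3(\gamma-\alpha)E_k$. The new polynomial satisfies $\pi(1)=828-360\gamma>0$ and $\pi(-1)=96\gamma-264<0$.

The sums $30,130,20$ in the monotonicity argument become $18,66,24$. Thus the factors for $|k-l|=1,2$ are $11/6$ and $2/3$, and both exceed $1/3$. Lemma 4.1 therefore holds, with $3|c_k|^2$ in the bound on the starting point and with

$$\beta=\frac{18\cdot3(\gamma-\alpha)}{\pi(1)}=\frac{3(2\gamma-1)}{92-40\gamma}.$$

Again $\beta>0$, and $\beta\to\mu$ as $\gamma\to2$. Sections 4.2 and 4.3 now apply with $\delta^2/2$ replaced by $\delta^2/3$, and likewise for $\delta_0$. In Theorem 4.1, take $|p_k|^2=\beta/18$. □

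## 6 Concluding remarks

For two operators, the averaged conclusions of He's theory survive without solvability. The normalized iterates converge to $v$, at the sharp worst-case rate $N^{-1/2}$ when $\delta>0$ is attained. The mean square residual obeys the sharp bound (1.4). Individual residuals behave differently: they can exceed $\delta$ by an arbitrary factor infinitely often. On solvable problems their worst-case rate is polynomially slower than with any constant step in $(0,2-\sqrt2)$.

Several questions remain open. Theorems 3.3 and 4.3 leave a gap in the last-iterate exponent, and we have not shown that the limit $1/4$ is optimal. We do not know whether arbitrarily large bursts occur in a fixed dimension, or when the operators are gradients. We have also not treated the general scaling matrix $G$ allowed in [6].
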